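\documentclass{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\DSP}{D_{\textup{\tiny SP}}}
\newcommand{\yd}{y_{\textup{d}}}
\newcommand{\ud}{u_{\textup{d}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
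\newcommand{\one}{\mathbf{1}}

\title{\bf Finite termination of branch-and-bound for parabolic optimal
control problems with combinatorial switching constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buchheim, Gr\"utering, and Meyer proved that the dual bounds in their
branch-and-bound algorithm for parabolic control problems with a binary switch
become tight in the limit, as the switch is fixed at more and more points in
time. We show that finitely many fixings can close the gap completely. Under a
bound on the number of switchings or a minimum dwell time, and for almost every
desired state, a semidefinite strengthening of their relaxation becomes exact,
so that a finite branch-and-bound tree yields the optimal control in function
space with tolerance zero. For arbitrary closed constraints allowing at most
$\sigma$ switchings, we give an algorithm that reaches tolerance $\varepsilon$
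with $O(\varepsilon^{-\sigma/2})$ nodes for every desired state and with
$O(\log^\sigma(1/\varepsilon))$ nodes for almost every desired state. In
contrast, the original relaxation with a Tikhonov term can require
$\Omega(\varepsilon^{-\sigma/2})$ nodes under every branching rule, even after
a generic perturbation.

\medskip\noindent
\textbf{Keywords.} PDE-constrained optimization, switching constraints,
branch-and-bound, finite termination, semidefinite relaxation
\end{abstract}

\section{Introduction}

A switch that may be operated only a limited number of times gives rise to a
non-convex optimal control problem. Rounding methods~\cite{SBD12,SJK11},
switching time optimization~\cite{EWA06}, and trust-region methods~\cite{LM22}
often find good controls for such problems, but in general they do not certify
global optimality. A method that provides such a certificate, up to a
tolerance, was developed by Buchheim, Gr\"utering, and
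Meyer~\cite{partI,partII,partIII} for the problem
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\|y-\yd\|_{L^2(Q)}^2
   +\tfrac\alpha2\|u-\tfrac12\|_{L^2(0,T)}^2\\
\text{s.t.}\quad & \partial_ty-\Delta y=u(t)\psi(x)
   \quad\text{in }Q:=\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad
  y(0)=y_0\ \text{ in }\Omega,\\
& u\in D.
\end{aligned}\right.
\end{equation}
We work under their assumptions. Thus $\Omega$ is a bounded Lipschitz domain,
$\psi\in H^{-1}(\Omega)$, $y_0\in L^2(\Omega)$, $\yd\in L^2(Q)$, and
$\alpha\ge0$. The set $D$ consists of functions with values in $\{0,1\}$, and
\begin{align}
&D\text{ is bounded in }BV(0,T),\tag{D1}\label{eq:D1}\\
&D\text{ is closed in }L^p(0,T)\text{ for some }p\in[1,\infty).
\tag{D2}\label{eq:D2}
\end{align}
We exclude the trivial cases $D=\emptyset$ and $\psi=0$, and let
$\sigma\ge1$ be an integer bounding the number of jumps of the controls in $D$.

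The algorithm of~\cite{partIII} branches by fixing the value of $u$ at a point
in time. It bounds each node by minimizing over the closed convex hull of the
remaining controls. Its convergence rests on \cite[Thm.~3.1]{partIII}: the gap
between a subproblem and its relaxation tends to zero with the largest distance
$\Delta\tau$ between neighboring fixing points. Hence any tolerance
$\varepsilon>0$ is reached with a number of fixings that depends
on~$\varepsilon$ \cite[Cor.~3.2]{partIII}. These statements do not bound the
size of the tree, and they do not cover $\varepsilon=0$. The extended
formulations of Buchheim~\cite{B24} describe the convex hulls more compactly,
but lead to the same dual bounds. We strengthen the convergence theorem as
follows.
\begin{itemize}
\item[--] The gap is $O(\alpha\sigma\Delta\tau+\sigma^2\Delta\tau^2)$,
  uniformly in $y_0$ and $\yd$; see Section~\ref{sec:gap}.
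\item[--] For every $D$, almost every desired state is \emph{regular}, which
  includes a growth condition at the optimal control; see
  Section~\ref{sec:regular}. Here ``almost every'' refers to Lebesgue measure
  on each translate of an explicit $(\sigma+1)$-dimensional subspace of
  $L^2(Q)$.
\item[--] For every $D$, a suitable branching rule needs
  $O(\varepsilon^{-\sigma/2})$ nodes, and only $O(\log^\sigma(1/\varepsilon))$
  nodes if $\yd$ is regular; see Section~\ref{sec:bb}.
\item[--] Our main result concerns bounded variation and minimum dwell time
  constraints, the two classes with efficient separation algorithms
  in~\cite{partIII}. For regular $\yd$, a convex semidefinite relaxation has no
  gap to the optimal value of~\eqref{eq:P} once $\Delta\tau$ is below a
  positive threshold. Branch-and-bound then finds the \emph{exact} optimal
  control after finitely many nodes; see Theorem~\ref{thm:main} and
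  Corollary~\ref{cor:finite}.
\item[--] With the relaxation of~\cite{partIII}, the number of nodes can be
  unbounded as $\varepsilon\to0$ even for regular $\yd$, whatever the branching
  rule; see Section~\ref{sec:lower}.
\end{itemize}
These results count nodes and subproblems in function space. We assume that
state equations, adjoint equations, and the semidefinite relaxations are solved
exactly, and we do not address their discretization. The threshold for
$\Delta\tau$ and the constant in the logarithmic bound depend on the instance.

In finite dimension, the accumulation of nodes around a minimizer is known as
the cluster problem~\cite{DK94,WSB14,KB17}. The different behavior of first- and
second-order bounds was found there, and clusters around smooth nondegenerate
minimizers can be removed by exclusion regions~\cite{SMN14}. For polynomial
problems, Nie~\cite{Nie14} proved generic finite convergence of Lasserre's
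hierarchy. These results do not apply to~\eqref{eq:P}: the objective is in
general only once differentiable with respect to the switching points, and
switching points may merge or leave the time horizon. For affine control
problems with pointwise convex constraints, Dom\'inguez Corella and
Wachsmuth~\cite{DW23} showed that minimizers are unique and bang-bang for a
residual set of linear perturbations. The use of Alexandrov's theorem to obtain
generic quadratic growth is known from convex optimization~\cite{DL11}. The
main new step here is Lemma~\ref{lem:cert}, which turns the Alexandrov Hessian
of the optimal value function into a tridiagonal optimality certificate, without
second derivatives of the objective.

\section{Preliminaries}

We write $\|\cdot\|_1$ for the norm of $L^1(0,T)$, and $\|\cdot\|$ and
$(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$. The Euclidean norm
is $|\cdot|$. For symmetric matrices, we set $A[x]:=x^\top Ax$ and
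$\langle A,X\rangle:=\tr(AX)$.

\subsection{Solution mapping}

The state belonging to $u\in L^2(0,T)$ is $Su=Ku+\zeta$, where $\zeta:=S0$ and
$K$ is linear. Since $\psi\ne0$, the operator $K$ is injective. Let
$(\varphi_n)$ be an orthonormal basis of $L^2(\Omega)$ consisting of Dirichlet
eigenfunctions of $-\Delta$, with eigenvalues $\lambda_n>0$, and let
$\psi_n:=\langle\psi,\varphi_n\rangle$. As $\psi\in H^{-1}(\Omega)$, the function
\[
g_0(r):=\sum_n\frac{\psi_n^2}{2\lambda_n}\,e^{-\lambda_nr},\qquad r\ge0,
\]
is finite, continuous, and strictly decreasing. Put $\kappa:=g_0(0)$. For
$t\in[0,T]$, let $a(t)\in L^2(Q)$ be the function that vanishes at times $r<t$
and equals $\sum_n\psi_ne^{-\lambda_n(r-t)}\varphi_n$ at times $r>t$. Duhamel's
formula and a direct integration give
\begin{equation}\label{eq:kernel}
Kw=\int_0^Tw(t)a(t)\dd t,\qquad
g(t,t'):=(a(t),a(t'))=g_0(|t-t'|)-g_0(2T-t-t').
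\end{equation}
Hence $a$ is continuous, $a(T)=0$, $\|a(t)\|^2\le\kappa$, and
$\|Kw\|^2\le\kappa\|w\|_1^2$. We set
\[
f(u):=\tfrac12\|Su-\yd\|^2,\qquad p_u(t):=(Su-\yd,a(t)).
\]
The function $p_u$ is continuous on $[0,T]$, and
\begin{equation}\label{eq:taylor}
f(v)=f(u)+\int_0^Tp_u\,(v-u)\dd t+\tfrac12\|K(v-u)\|^2.
\end{equation}

\subsection{Switching constraints and fixings}

Binary functions of bounded variation are identified with their right-continuous
representatives, and $u(0)$ is the limit from the right. A \emph{jump} is a
discontinuity in $(0,T)$. The \emph{switching points} of $u$ are its jumps,
together with $0$ if $u(0)=1$. As in~\cite{partIII}, $D(\sigma)$ denotes the set
of binary controls with at most $\sigma$ jumps, and $D(s)$ the set of those
whose consecutive switching points have distance at least $s>0$. We always have
$D\subseteq D(\sigma)$. By \eqref{eq:D1} and \eqref{eq:D2}, the set $D$ is
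compact in $L^1(0,T)$, so that $f^\star:=\min_Df$ is attained.

A node of a branch-and-bound tree is given by points
$0\le\tau_1<\dots<\tau_N<T$ and values $c_j\in\{0,1\}$. We set
\[
\DSP:=\{u\in D\colon u(\tau_j)=c_j\text{ for }j=1,\dots,N\},\qquad
\Delta\tau:=\max_{1\le j\le N+1}(\tau_j-\tau_{j-1}),
\]
where $\tau_0:=0$ and $\tau_{N+1}:=T$, and we only consider nodes with
$\DSP\ne\emptyset$. The subproblem and its relaxation from~\cite{partIII} are
\begin{align}
&\inf\{J(Su,u)\colon u\in\DSP\},\tag{SP}\label{eq:SP}\\
&\inf\{J(Su,u)\colon u\in\overline\conv(\DSP)\}.\tag{SPC}\label{eq:SPC}
\end{align}
All functions involved are uniformly bounded, so closures may be taken in $L^2$.
Optimal values are denoted by $\val$.

\subsection{Perturbations of the desired state}

Fix an index $n$ with $\psi_n\ne0$. For $q\in H^1(0,T)$ with $q(T)=0$, define
\[
z_q(t,x):=\psi_n^{-1}\big(q'(t)-\lambda_nq(t)\big)\varphi_n(x).
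\]
The $n$-th Fourier coefficient $y_n$ of $Ku$ satisfies
$y_n'+\lambda_ny_n=\psi_nu$ and $y_n(0)=0$. Integration by parts therefore gives
$(Ku,z_q)=-\int_0^Tqu\dd t$. So replacing $\yd$ by $\yd+z_q$ adds
$\int_0^Tqu\dd t$ and a constant to $f(u)$, and it adds $q$ to $p_u$. For
$\xi\in\R^{\sigma+1}$, we set
\[
q_\xi(t):=(T-t)\sum_{j=0}^\sigma\xi_jt^j,\qquad z_\xi:=z_{q_\xi},\qquad
m(u):=\Big(\int_0^T(T-t)\,t^ju(t)\dd t\Big)_{j=0}^\sigma .
\]
Up to a constant, the tracking term for the desired state $\yd+z_\xi$ is then
$f_\xi(u):=f(u)+\xi^\top m(u)$.

We say that a property holds for \emph{almost every desired state} if, for every
$\yd\in L^2(Q)$, it holds at $\yd+z_\xi$ for Lebesgue-almost every $\xi$. This
follows the idea of prevalence~\cite{HSY92}.

The reason for this choice is a classical device from the Markov moment
problem~\cite{KN77}. For $u\in D(\sigma)$ with jumps $t_1,\dots,t_k$, let
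$\pi_u$ be the multiple of $\prod_i(t-t_i)$ that satisfies $(1-2u)\pi_u\ge0$ and
whose coefficient vector $\nu(u)\in\R^{\sigma+1}$ has norm one. Then
\begin{equation}\label{eq:markov}
\nu(u)^\top\big(m(v)-m(u)\big)=\int_0^T(T-t)\,|\pi_u|\,|v-u|\dd t
\qquad\text{for all binary }v.
\end{equation}
In particular, $m$ is injective on $D(\sigma)$.

\section{Relaxation gap under fixings}\label{sec:gap}

We begin with a quantitative form of \cite[Thm.~3.1]{partIII}, valid for all
data.

\begin{theorem}\label{thm:gap}
The diameter $\delta$ of $\DSP$ in $L^1(0,T)$ is at most $(\sigma+2)\Delta\tau$,
and
\[
0\le\val\eqref{eq:SP}-\val\eqref{eq:SPC}\le\tfrac14(\alpha\delta+\kappa\delta^2).
\]
\end{theorem}

\begin{proof}
The diameter bound is from~\cite{partIII}: if two controls in $\DSP$ differ
between two consecutive fixing points, they spend at least two of their
altogether at most $2\sigma$ jumps in $(\tau_{j-1},\tau_j]$. So they differ in
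at most $\sigma$ inner intervals and the two outer ones.

Let $u=\sum_i\omega_iv_i$ be a convex combination of binary controls. Since the
objective is quadratic and $\|v_i-v_j\|_{L^2(0,T)}^2=\|v_i-v_j\|_1$, we have
\begin{equation}\label{eq:variance}
\sum_i\omega_iJ(Sv_i,v_i)-J(Su,u)
=\tfrac14\sum_{i,j}\omega_i\omega_j
\big(\|K(v_i-v_j)\|^2+\alpha\|v_i-v_j\|_1\big).
\end{equation}
For $v_i\in\DSP$, the right-hand side is at most
$\frac14(\kappa\delta^2+\alpha\delta)$. The claim follows by continuity.
\end{proof}

Both orders in $\Delta\tau$ are attained; see Example~\ref{ex:one}. On binary
controls, the Tikhonov term is the constant $\alpha T/8$. It thus has no effect
on the solutions of~\eqref{eq:P} or on absolute errors, and it only weakens the
relaxation. \emph{In Sections~\ref{sec:regular} to~\ref{sec:exact}, we therefore
assume $\alpha=0$, without loss of generality.}

\section{Regular desired states}\label{sec:regular}

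The value function $V(\xi):=\min_{u\in D}f_\xi(u)$ is finite and concave on
$\R^{\sigma+1}$. If $u$ minimizes $f_\xi$, then $m(u)$ belongs to the
superdifferential $\partial V(\xi)$. We use Alexandrov's theorem in the
following form \cite[Thm.~14.25]{Vil09}: at almost every $\xi$, the function $V$
is differentiable, and there is a symmetric matrix $H\preceq0$ such that, as
$\eta\to0$,
\begin{equation}\label{eq:alex}
\begin{gathered}
V(\xi+\eta)=V(\xi)+\nabla V(\xi)^\top\eta+\tfrac12H[\eta]+o(|\eta|^2),\\
\sup\{|w-\nabla V(\xi)-H\eta|\colon w\in\partial V(\xi+\eta)\}=o(|\eta|).
\end{gathered}
\end{equation}

\begin{definition}
The desired state $\yd$ is \emph{regular} if~\eqref{eq:alex} holds at $\xi=0$
and there are $u^\star\in D$ and $c>0$ such that
\begin{equation}\label{eq:growth}
f(v)-f(u^\star)\ge c\int_0^T\dist(t,Z)\,|v-u^\star|\dd t
\qquad\text{for all }v\in D,
\end{equation}
where $Z$ consists of $T$ and the jumps of $u^\star$.
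\end{definition}

In this case $u^\star$ is the only optimal control. We obtain~\eqref{eq:growth}
from a volume estimate, in the spirit of the Alexandrov--Bakelman--Pucci
method~\cite{CC95}. Let $\BB_\rho$ be the ball of radius $\rho$ around
$0\in\R^{\sigma+1}$.

\begin{theorem}\label{thm:volume}
Let $0<c<\rho$. There is a measurable subset of $\BB_\rho$, of volume at least
$(1-c/\rho)^{\sigma+1}\operatorname{vol}(\BB_\rho)$, such that for each $\xi$ in
this subset some $u\in D$ satisfies
\begin{equation}\label{eq:polygrowth}
f_\xi(v)-f_\xi(u)\ge c\int_0^T(T-t)\,|\pi_u|\,|v-u|\dd t
\qquad\text{for all }v\in D.
\end{equation}
\end{theorem}

\begin{proof}
Let $E_0$ be a Borel set of full measure on which~\eqref{eq:alex} holds. For
$\xi\in E_0$, each minimizer $u$ of $f_\xi$ satisfies $m(u)=\nabla V(\xi)$, so
there is only one, say $u_\xi$. Define
\[
\Phi(\xi):=\xi+c\,\nu(u_\xi),\qquad\xi\in E_0.
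\]
By~\eqref{eq:markov}, the control $u_\xi$ satisfies~\eqref{eq:polygrowth} for
the parameter $\Phi(\xi)$. In particular, $\Phi(\xi)$ determines $u_\xi$ and
hence $\xi$, so $\Phi$ is injective. It maps $E_0\cap\BB_{\rho-c}$ into
$\BB_\rho$. By the area formula, it suffices to partition $E_0$ into countably
many measurable sets on each of which $\Phi$ is Lipschitz, with Jacobian
determinant at least one almost everywhere.

Consider the binary controls with a given initial value and exactly $k\le\sigma$
jumps. They are parametrized by the open simplex $\{0<t_1<\dots<t_k<T\}$, on
which $m$ and $\nu$ are smooth functions. Let $M$ and $M_\nu$ be their Jacobian
matrices. With $\theta_i:=u(t_i-)-u(t_i)\in\{\pm1\}$, the columns of $M$ are
\begin{equation}\label{eq:columns}
M_i=\theta_i(T-t_i)(1,t_i,\dots,t_i^\sigma)^\top .
\end{equation}
They are linearly independent. Thus $m$ is an injective immersion of the simplex
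and hence bi-Lipschitz on its compact subsets. Differentiating the identities
$\nu^\top M_i=\theta_i(T-t_i)\pi_u(t_i)=0$ gives
\begin{equation}\label{eq:Theta}
M^\top M_\nu=-\Theta,\qquad
\Theta:=\operatorname{diag}\big(\theta_i(T-t_i)\pi_u'(t_i)\big)\succ0,
\end{equation}
where the sign follows from $(1-2u)\pi_u\ge0$.

By~\eqref{eq:alex}, for each $\xi\in E_0$ there is $j\in\N$ such that
$|\nabla V(\xi')-\nabla V(\xi)|\le j|\xi'-\xi|$ for all $\xi'\in E_0$ with
$|\xi'-\xi|<1/j$. For fixed $j$, these $\xi$ form a relatively closed subset of
$E_0$, which we cut into pieces of diameter less than $1/j$. We subdivide
further according to the value $\nabla V(\xi)=m(u_\xi)$. This gives countably
many measurable sets $E$ on which $\nabla V$ is Lipschitz, the initial value and
the number $k$ of jumps of $u_\xi$ are constant, and the vector $t(\xi)$ of
jumps stays in a compact subset of the simplex. On such a set, $t$ and $\Phi$
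are Lipschitz. If $k=0$, then $\Phi$ is a translation on $E$, so let $k\ge1$.

Extend $t$ from $E$ to a Lipschitz map on $\R^{\sigma+1}$. Almost every
$\xi\in E$ is a density point of $E$ at which the extension has a derivative
$t'$, and there $H=Mt'$. Since $H\preceq0$ is symmetric and its range lies in
that of $M$, we can write $H=-MAM^\top$ with $A\succeq0$. Hence $t'=-AM^\top$.
By~\eqref{eq:Theta}, the Jacobian determinant of $\Phi$ is
\[
\det(I-cM_\nu AM^\top)=\det(I+cA\Theta)
=\det(I+c\,\Theta^{1/2}A\Theta^{1/2})\ge1.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:regular}
For every $D$, almost every desired state is regular.
\end{corollary}

\begin{proof}
Letting $c\to0$ and then $\rho\to\infty$, we see that almost every $\xi$
satisfies~\eqref{eq:polygrowth} for some $u$ and some $c>0$. All zeros of
$(T-t)\pi_u(t)$ are simple, so this implies~\eqref{eq:growth} for $\yd+z_\xi$,
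with another constant. Up to an additive constant, the value function for
$\yd+z_\xi$ is $V(\xi+\cdot)$, so Alexandrov's theorem gives the remaining
condition.
\end{proof}

\section{Branch-and-bound for general constraints}\label{sec:bb}

The following algorithm accesses $D$ only through a \emph{linear oracle}. Given
a node and a continuous function $p$, the oracle returns a control in $\DSP$
that minimizes $\int_0^Tpv\dd t$ over $\DSP$ up to an error of $\varepsilon/2$.
The dual bounds come from linearization, as in the Frank--Wolfe
method~\cite{FW56}. A \emph{dyadic interval} is a subinterval of $(0,T)$ of the
form $(i2^{-j}T,(i+1)2^{-j}T)$ with integers $i,j\ge0$.

\begin{algo}\label{alg:general}
Start with the root node. Throughout, let $PB$ be the smallest value of $f$
among all controls returned by the oracle so far.
\begin{enumerate}
\item For each new node, obtain some $u_0\in\DSP$ from the oracle. For
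  $n=1,2,\dots$, let $u_n$ be the answer of the oracle for $p_{u_{n-1}}$, and
  set
  \[
  \delta_n:=\|u_n-u_{n-1}\|_1,\qquad
  b_n:=f(u_n)-\tfrac12\|K(u_n-u_{n-1})\|^2-\tfrac\varepsilon2 .
  \]
  End this loop as soon as $\kappa\delta_n^2\le\varepsilon$, or $n\ge2$ and
  $\delta_n\ge\delta_{n-1}/2$. The bound of the node is $b:=\max_{j\le n}b_j$.
\item Select a leaf with smallest bound $b$. If $b\ge PB-\varepsilon$, stop and
  return a control of value $PB$.
\item Otherwise, choose a longest dyadic interval $I$ on which the last two
  controls $u_{n-1},u_n$ of this leaf differ everywhere. Branch at the midpoint
  of $I$ and go to Step~1.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:nodes}
Algorithm~\ref{alg:general} returns an $\varepsilon$-optimal solution
of~\eqref{eq:P}. As $\varepsilon\to0$, it makes $O(\log(1/\varepsilon))$ oracle
calls per node, and the number of nodes is
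\begin{itemize}
\item[(i)] $O(\varepsilon^{-\sigma/2})$ for every $\yd$, with a constant
  depending only on $\sigma$, $T$, and $\kappa$;
\item[(ii)] $O(\log^\sigma(1/\varepsilon))$ for every regular $\yd$, and hence
  for almost every desired state.
\end{itemize}
\end{theorem}

\begin{proof}
The bound on the oracle calls holds because $\delta_1\le T$ and $\delta_n$ is at
least halved in every further iteration except the last. By~\eqref{eq:taylor}
and the choice of $u_n$, each $v\in\overline\conv(\DSP)$ satisfies
\[
b_n\le f(u_{n-1})+\int_0^Tp_{u_{n-1}}(v-u_{n-1})\dd t\le f(v).
\]
Thus $b\le\val\eqref{eq:SPC}$. The leaves partition $D$, so the selected leaf
has $b\le f^\star$. Therefore the returned control is $\varepsilon$-optimal.

In every node and iteration, we have
\begin{equation}\label{eq:primal}
f(u_j)\le b+\tfrac\varepsilon2+\tfrac\kappa2\delta_j^2\qquad(j\ge1).
\end{equation}
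Consider a node that is branched. Then $\kappa\delta_n^2>\varepsilon$, since
otherwise~\eqref{eq:primal} would give $PB\le b+\varepsilon$. Hence $n\ge2$ and
$\delta_{n-1}\le2\delta_n$. The set $\{u_n\ne u_{n-1}\}$ consists of at most
$\sigma+1$ intervals, and each interval contains a dyadic one of at least a
quarter of its length. So the length of $I$ satisfies
\begin{equation}\label{eq:length}
|I|\ge\frac{\delta_n}{4(\sigma+1)}
>\frac{\sqrt{\varepsilon/\kappa}}{4(\sigma+1)}.
\end{equation}
Both children are nonempty, as one contains $u_{n-1}$ and the other $u_n$.

Suppose that all branching points belong to a set of $N\ge1$ points. The controls
in $D$ take at most $2\sum_{i\le\sigma}\binom{N-1}{i}\le2N^\sigma$ different
patterns of values on this set. Controls in different leaves have different
patterns, so the tree has at most $4N^\sigma$ nodes. By~\eqref{eq:length}, we can
take $N=O(\varepsilon^{-1/2})$. This proves termination and~(i).

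Now let $\yd$ be regular. At each point of $I$, one of $u_{n-1}$ and $u_n$
differs from $u^\star$. Using \eqref{eq:growth}, \eqref{eq:primal},
$b\le f^\star$, and~\eqref{eq:length}, we obtain
\[
c\,|I|\dist(I,Z)\le f(u_{n-1})+f(u_n)-2f^\star
\le4\kappa\delta_n^2\le64\kappa(\sigma+1)^2|I|^2.
\]
Thus $\dist(I,Z)\le C|I|$ with $C:=64\kappa(\sigma+1)^2/c$. At most
$(\sigma+1)(2C+3)$ dyadic intervals of each length have this property, and
by~\eqref{eq:length} only $O(\log(1/\varepsilon))$ lengths occur. So we can take
$N=O(\log(1/\varepsilon))$, which proves~(ii).
\end{proof}

\section{Exact relaxation under fixings}\label{sec:exact}

\subsection{Semidefinite relaxation and finite termination}

To close the gap completely, we add a variable $U(t,t')$ that stands for the
product $(u\otimes u)(t,t'):=u(t)u(t')$. Such liftings are standard in binary
optimization~\cite{LS91}; see~\cite{CKL20} for a related relaxation based on
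pairwise marginals. We require $U$ to come from feasible controls only near the
diagonal. Let
\[
\cN:=\{(t,t')\in(0,T)^2\colon\text{no $v\in\DSP$ has three jumps strictly
between $t$ and $t'$}\},
\]
which is a relatively closed set. Let
$\cK\subseteq L^2(0,T)\times L^2((0,T)^2)$ be the closed convex hull of all
pairs $(v,Y)$ such that
\begin{equation}\label{eq:generators}
v\in\DSP,\qquad Y\text{ is symmetric},\qquad0\le Y\le1,\qquad
Y=v\otimes v\ \text{ a.e.\ on }\cN.
\end{equation}
For a symmetric kernel, $W\succeq0$ means that its integral operator is positive
semidefinite. The lifted relaxation is
\begin{equation}\tag{SPL}\label{eq:SPL}
\left\{\quad
\begin{aligned}
\min\quad&L(u,U):=f(u)+\tfrac12\int_0^T\!\!\int_0^Tg\,(U-u\otimes u)\dd t\dd t'\\
\text{s.t.}\quad&(u,U)\in\cK,\qquad U-u\otimes u\succeq0.
\end{aligned}\right.
\end{equation}
By~\eqref{eq:kernel}, the quadratic terms in $u$ cancel, so $L$ is affine and
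continuous. The feasible set is bounded, closed, and convex. It contains
$(v,v\otimes v)$, with value $f(v)$, for every $v\in\DSP$. In particular, the
minimum is attained. Expanding $a(t)$ in an orthonormal basis of $L^2(Q)$ shows
that $L(u,U)\ge f(u)$ for all feasible pairs. Hence
\begin{equation}\label{eq:sandwich}
\val\eqref{eq:SPC}\le\val\eqref{eq:SPL}\le\val\eqref{eq:SP}.
\end{equation}

For $D(\sigma)$ and $D(s)$, linear optimization over $\cK$ remains tractable.
Indeed, for almost all $(t,t')\in\cN$ with $t<t'$, the value $v(t)$ is
determined by $v(t')$ and the last two jumps before $t'$. On a time grid, one
thus obtains a shortest path problem whose states record the time, the current
value, the last two jumps, and the number of jumps. Its size is polynomial in
$\sigma$ and the number of grid cells.

\begin{theorem}\label{thm:main}
Let $D=D(\sigma)$ or $D=D(s)$, and let $\yd$ be regular, with optimal control
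$u^\star$. Then there is $h>0$ such that every node with $\Delta\tau\le h$
satisfies
\[
\val\eqref{eq:SPL}\ge f^\star .
\]
If equality holds, in particular if $u^\star\in\DSP$, then $u=u^\star$ for every
optimal solution $(u,U)$ of~\eqref{eq:SPL}.
\end{theorem}

The proof occupies the next three subsections. The theorem allows us to run
branch-and-bound without any tolerance.

\begin{algo}\label{alg:exact}
Start with the root node and repeat the following step. Select a leaf with
smallest value of~\eqref{eq:SPL}, and let $(u,U)$ be an optimal solution. If
$u\in D$, return $u$. Otherwise, branch at the midpoint of a longest interval
$(\tau_{j-1},\tau_j)$ and discard empty children.
\end{algo}

\begin{corollary}\label{cor:finite}
Let $D=D(\sigma)$ or $D=D(s)$. For almost every desired state,
Algorithm~\ref{alg:exact} returns the unique optimal solution of~\eqref{eq:P}
after finitely many nodes.
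\end{corollary}

\begin{proof}
By Corollary~\ref{cor:regular}, we may assume that $\yd$ is regular. The leaves
partition $D$, so the selected leaf satisfies $f(u)\le L(u,U)\le f^\star$. A
returned control is therefore optimal. By Theorem~\ref{thm:main}, the algorithm
stops as soon as it selects a leaf with $\Delta\tau\le h$. Nodes of depth
$2^j-1$ have $\Delta\tau=2^{-j}T$, so the tree has bounded depth.
\end{proof}

\subsection{Feasible controls near the optimum}

Let the assumptions of Theorem~\ref{thm:main} hold. Let $t_1<\dots<t_k$ be the
jumps of $u^\star$, and put $t_0:=0$, $t_{k+1}:=T$, and $p^\star:=p_{u^\star}$.
In this subsection and the next, we assume $k\ge\sigma-1$ if $D=D(\sigma)$.

For small $d=(d_0,\dots,d_{k+1})$ with $d_0\ge0\ge d_{k+1}$, let $u^d$ be the
binary control that differs from $u^\star$ exactly between $t_i$ and $t_i+d_i$,
for all $i$. So $d_1,\dots,d_k$ move the jumps, while $d_0$ and $d_{k+1}$ create
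new jumps near the ends of the horizon. We have $\|u^d-u^\star\|_1=\sum_i|d_i|$,
and there are signs $\theta_0,\dots,\theta_{k+1}\in\{\pm1\}$ such that
\begin{equation}\label{eq:signs}
\int_0^Tw\,(u^d-u^\star)\dd t=\sum_{i=0}^{k+1}\theta_i\int_{t_i}^{t_i+d_i}w\dd t
\end{equation}
for every integrable $w$. We write $d':=(d_0,\dots,d_k)$. For
$B\subseteq\{0,\dots,k\}$ and $x\in\R^{k+1}$, the vector $x^B$ agrees with $x$
on $B$ and vanishes elsewhere. We define $d^B$ in the same way, keeping
$d_{k+1}$ if and only if $k\in B$.

\begin{lemma}\label{lem:local}
There are $r_0>0$ with $4r_0<\min_i(t_{i+1}-t_i)$ and a partition of
$\{0,\dots,k\}$ into blocks of consecutive indices such that the set
\[
\cC:=\{d\colon\max_i|d_i|<r_0,\ d_0\ge0\ge d_{k+1},\ u^d\in D\}
\]
has the following properties.
\begin{itemize}
\item[(a)] Each $v\in D$ with $\|v-u^\star\|_1<r_0$ equals $u^d$ for some
  $d\in\cC$.
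\item[(b)] If $d\in\cC$ and $B$ is a block, then $d^B\in\cC$.
\item[(c)] If $i$ and $i+1$ lie in the same block, then $d_{i+1}\ge d_i$ for all
  $d\in\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
For $D(\sigma)$, the blocks are singletons. For $D(s)$, they are the chains of
active dwell time constraints. The details are given in
Appendix~\ref{sec:app}.
\end{proof}

\subsection{A tridiagonal certificate}

Define the matrix $G:=(\theta_i\theta_jg(t_i,t_j))_{i,j=0}^{k+1}$. Its last row
and column vanish because $a(T)=0$, and we also write $G$ for the matrix without
them. Set
\[
F(d):=2\big(f(u^d)-f^\star\big),\qquad
\ell(d):=2\int_0^Tp^\star\,(u^d-u^\star)\dd t.
\]
The function $\ell$ may take negative values, which is why~\eqref{eq:SPC} can
have a gap. The next lemma bounds it from below, using only products $d_id_j$
that~\eqref{eq:SPL} represents correctly.

\begin{lemma}\label{lem:cert}
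There is a symmetric tridiagonal matrix $\Gamma\in\R^{(k+2)\times(k+2)}$ such
that $G+\Gamma\succ0$ and $\ell(d)\ge\Gamma[d]$ for all sufficiently small
$d\in\cC$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, \eqref{eq:signs}, and the continuity of $a$,
\begin{equation}\label{eq:F}
F(d)=\ell(d)+G[d']+o(|d|^2),\qquad\ell(d)=\sum_B\ell(d^B),
\end{equation}
where $B$ runs through the blocks. Since $\dist(t,Z)\ge|t-t_i|$ whenever
$|t-t_i|<r_0$, condition~\eqref{eq:growth} gives
\begin{equation}\label{eq:Fgrowth}
F(d)\ge c|d|^2\qquad\text{for }d\in\cC.
\end{equation}
Moreover, $m(u^d)-m(u^\star)=Md'+O(|d|^2)$, where $M$ now has the
columns~\eqref{eq:columns} for $i=0,\dots,k$. As $k\le\sigma$, they are linearly
independent.

\smallskip\noindent
\emph{Step 1: Perturbed minimizers.}
We use~\eqref{eq:alex} at $\xi=0$, where $V(0)=f^\star$ and
$\nabla V(0)=m(u^\star)$. By compactness and uniqueness of $u^\star$, minimizers
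of $f_\eta$ tend to $u^\star$ in $L^1(0,T)$ as $\eta\to0$. For small $\eta$,
choose one and write it as $u^{d(\eta)}$ by Lemma~\ref{lem:local}(a). Comparison
with $u^\star$ shows $F(d(\eta))=O(|\eta|\,|d(\eta)|)$, so $d(\eta)=O(|\eta|)$
by~\eqref{eq:Fgrowth}. The second line of~\eqref{eq:alex} now gives
$Md'(\eta)=H\eta+o(|\eta|)$. Hence the range of $H$ lies in that of $M$, and
$H=-MAM^\top$ for some $A\succeq0$. Together with
$f(u^{d(\eta)})=V(\eta)-\eta^\top m(u^{d(\eta)})$ and~\eqref{eq:alex}, this
yields
\begin{equation}\label{eq:upper}
d'(\eta)=-AM^\top\eta+o(|\eta|),\qquad F(d(\eta))=A[M^\top\eta]+o(|\eta|^2).
\end{equation}

\smallskip\noindent
\emph{Step 2: A lower bound.}
For $d\in\cC$ and any $\eta$, the inequality $f_\eta(u^d)\ge V(\eta)$ gives
\[
F(d)\ge-2(M^\top\eta)^\top d'-A[M^\top\eta]-o(|\eta|^2)-O(|\eta|\,|d|^2).
\]
Fix $n\in\N$ and let $A_n:=(A+\frac1nI)^{-1}$. Since $M^\top$ is surjective, we
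can choose $\eta$ linearly in $d'$ such that $M^\top\eta=-A_nd'$. Using
$A_nAA_n\preceq A_n$, we obtain $F(d)\ge A_n[d']-o(|d|^2)$. By
Lemma~\ref{lem:local}(b), this also applies to each $d^B$. With~\eqref{eq:F}, we
conclude that, for each fixed $n$,
\begin{equation}\label{eq:lower}
\ell(d)\ge\sum_B(A_n-G)\big[(d')^B\big]-o(|d|^2)\qquad\text{for }d\in\cC.
\end{equation}

\smallskip\noindent
\emph{Step 3: Block structure.}
Let $R$ be the range of $A$. As $n\to\infty$, the values $A_n[x]$ increase to a
limit $A_\infty(x)$. It equals $+\infty$ for $x\notin R$, and on $R$ it is the
positive definite quadratic form with $A_\infty(Ay)=A[y]$.

Let $x\in R$ and choose $\eta$ with $x=-AM^\top\eta$. By~\eqref{eq:upper}, we
have $d'(r\eta)/r\to x$ and $F(d(r\eta))/r^2\to A_\infty(x)$ as $r\searrow0$.
Insert $d(r\eta)$ into~\eqref{eq:lower}, divide by $r^2$, and let first
$r\searrow0$ and then $n\to\infty$. This gives
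\begin{equation}\label{eq:super}
A_\infty(x)-G[x]\ge\sum_B\big(A_\infty(x^B)-G[x^B]\big)
\qquad\text{for all }x\in R.
\end{equation}
The left-hand side is finite, so $x^B\in R$ for all blocks $B$. We may thus
apply~\eqref{eq:super} to all vectors $\sum_B\pm x^B$. The right-hand side does
not depend on the signs. The left-hand side is a quadratic form on $R$, so its
average over all signs equals the right-hand side. Consequently,
\emph{equality holds in}~\eqref{eq:super}.

If $i$ and $i+1$ lie in the same block, then Lemma~\ref{lem:local}(c) and
$d'(r\eta)/r\to x$ imply $x_{i+1}\ge x_i$. The same holds for $-x$. So each
$x\in R$ is constant on the blocks, and $R$ is spanned by those indicator
vectors $\one_B$ that it contains.

\smallskip\noindent
\emph{Step 4: The coordinates $0,\dots,k$.}
For $\Lambda>0$, define a tridiagonal matrix by
\[
\Gamma_\Lambda[x]:=\sum_B\Big(\gamma_B\,x_{\min B}^2
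+\Lambda\sum_{i,\,i+1\in B}(x_{i+1}-x_i)^2\Big),
\]
where $\gamma_B:=A_\infty(\one_B)-G[\one_B]-1/\Lambda$ if $\one_B\in R$, and
$\gamma_B:=\Lambda$ otherwise. By Step~3, $(G+\Gamma_\Lambda)[x]$ increases to
$A_\infty(x)$ as $\Lambda\to\infty$, for every $x\in\R^{k+1}$. The increasing
open sets $\{x\colon(G+\Gamma_\Lambda)[x]>0\}$ therefore cover the unit sphere.
By compactness, we can fix $\Lambda$ with $G+\Gamma_\Lambda\succ0$.

If $x\ne0$ is supported in one block $B$, then
$(G+\Gamma_\Lambda)[x]<A_\infty(x)$. Indeed, either $x\notin R$, or $x$ is a
multiple of $\one_B\in R$ and the term $-1/\Lambda$ makes the inequality strict.
The same compactness argument gives an $n$ with
$(G+\Gamma_\Lambda)[x]\le A_n[x]$ for all such $x$. Thus~\eqref{eq:lower} implies
\begin{equation}\label{eq:almost}
\ell(d)\ge\Gamma_\Lambda[d']-o(|d|^2)\qquad\text{for }d\in\cC.
\end{equation}

\smallskip\noindent
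\emph{Step 5: The last coordinate.}
Let $\bar g$ be the largest eigenvalue of $G$. By \eqref{eq:F}
and~\eqref{eq:Fgrowth}, we also have
$\ell(d)\ge c|d|^2-\bar g|d'|^2-o(|d|^2)$ on $\cC$. Combine this inequality
and~\eqref{eq:almost} with weights $\omega\in(0,1)$ and $1-\omega$. For small
$d$, half of the term $\omega c|d|^2$ absorbs the remainders, and so
\[
\ell(d)\ge(1-\omega)\Gamma_\Lambda[d']-\omega\bar g|d'|^2
+\tfrac12\omega c\,d_{k+1}^2=:\Gamma[d].
\]
Since $G+\Gamma_\Lambda\succ0$ on $\R^{k+1}$, we have $G+\Gamma\succ0$ on
$\R^{k+2}$ if $\omega$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to find $h>0$ such that, in each node with $\Delta\tau\le h$, every
feasible pair of~\eqref{eq:SPL} satisfies
\begin{equation}\label{eq:goal}
L(u,U)\ge f^\star,\quad\text{with equality only if }u=u^\star .
\end{equation}

First let $D=D(\sigma)$ and $k\le\sigma-2$. Flipping $u^\star$ on any short
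interval then preserves feasibility. By~\eqref{eq:taylor} and optimality,
$(1-2u^\star)p^\star\ge0$ almost everywhere. Hence
$f(u)\ge f^\star+\frac12\|K(u-u^\star)\|^2$ for all $u$ with values in $[0,1]$.
As $K$ is injective, \eqref{eq:goal} holds in every node.

In all other cases, Lemmas~\ref{lem:local} and~\ref{lem:cert} apply. Let
$\lambda>0$ be the smallest eigenvalue of $G+\Gamma$. For $0<r\le r_0$, put
\[
I_i:=(t_i-r,t_i+r)\cap(0,T),\qquad
\mu:=\max_{0\le i\le k+1}\ \sup_{t\in I_i}\|a(t)-a(t_i)\|.
\]
Fix $r$ so small that $4(k+2)\sqrt\kappa\,\mu\le\lambda$ and
$\ell(d)\ge\Gamma[d]$ for all $d\in\cC$ with $\max_i|d_i|<r$. By compactness,
there is $\beta>0$ such that $f(v)\ge f^\star+\beta$ for all $v\in D$ with
$\|v-u^\star\|_1\ge r/2$. Choose $h>0$ with
\[
(\sigma+2)h\le r/2,\qquad\kappa(\sigma+2)^2h^2<4\beta,
\]
and consider a node with $\Delta\tau\le h$. If $\|v-u^\star\|_1\ge r/2$ for all
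$v\in\DSP$, then Theorem~\ref{thm:gap} and~\eqref{eq:sandwich} give
$\val\eqref{eq:SPL}>f^\star$. Otherwise, the diameter bound and
Lemma~\ref{lem:local}(a) show that each $v\in\DSP$ has the form $u^d$ with
$d\in\cC$ and $\max_i|d_i|<r$. We assume this from now on. Then $\cN$ contains
$I_i\times I_j$ for $|i-j|\le1$, as well as $E\times E$ for each component $E$
of $(0,T)\setminus\bigcup_iI_i$.

Consider the continuous affine functions of $(u,U)$ given by
\[
W:=U-u\otimes u^\star-u^\star\otimes u+u^\star\otimes u^\star,\qquad
X_{ij}:=\theta_i\theta_j\int_{I_i}\!\int_{I_j}W\dd t'\dd t.
\]
For a pair $(u^d,Y)$ as in~\eqref{eq:generators}, the kernel $W$ agrees with
$(u^d-u^\star)\otimes(u^d-u^\star)$ on $\cN$. The function $u^d-u^\star$
vanishes on each $E$ and has constant sign on each $I_i$. By~\eqref{eq:signs},
$X_{ij}=d_id_j$ for $|i-j|\le1$. Since $\Gamma$ is tridiagonal, all these pairs
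satisfy
\begin{equation}\label{eq:valid}
\begin{gathered}
W=0\ \text{ on each }E\times E,\qquad W\ge0\ \text{ on each }I_i\times I_i,\\
2\int_0^Tp^\star(u-u^\star)\dd t\ge\langle\Gamma,X\rangle,\qquad
\|u-u^\star\|_1^2\le(k+2)\tr X.
\end{gathered}
\end{equation}
These conditions are closed and convex, so they hold on all of $\cK$.

Now let $(u,U)$ be feasible for~\eqref{eq:SPL}. Then
\[
W=(U-u\otimes u)+(u-u^\star)\otimes(u-u^\star)\succeq0.
\]
Hence $X\succeq0$, and $|w|_W^2:=\iint(w(t),w(t'))\,W(t,t')\dd t\dd t'$ defines
a seminorm on $L^2(0,T;L^2(Q))$ that comes from a semi-inner product.
By~\eqref{eq:taylor} and~\eqref{eq:kernel},
\begin{equation}\label{eq:LW}
2\big(L(u,U)-f^\star\big)=2\int_0^Tp^\star(u-u^\star)\dd t+|a|_W^2 .
\end{equation}
Let $\bar a:=\sum_i\chi_{I_i}a(t_i)$, so that $|\bar a|_W^2=\langle G,X\rangle$.
The first line of~\eqref{eq:valid} shows $|\chi_Ea|_W=0$ and
$|\chi_{I_i}(a-\bar a)|_W^2\le\mu^2X_{ii}$. By the triangle and Cauchy--Schwarz
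inequalities,
\[
|a-\bar a|_W\le\mu\sqrt{(k+2)\tr X},\qquad
|\bar a|_W\le\sqrt{\kappa(k+2)\tr X}.
\]
We insert $|a|_W^2\ge|\bar a|_W^2-2|\bar a|_W|a-\bar a|_W$ and the second line
of~\eqref{eq:valid} into~\eqref{eq:LW}, and obtain
\begin{align*}
2\big(L(u,U)-f^\star\big)
&\ge\langle G+\Gamma,X\rangle-2(k+2)\sqrt\kappa\,\mu\tr X\\
&\ge\frac\lambda2\tr X\ge\frac{\lambda}{2(k+2)}\|u-u^\star\|_1^2 .
\end{align*}
This proves~\eqref{eq:goal}.\qed

\section{Lower bounds on the number of nodes}\label{sec:lower}

Finally, we show that the changes made to~\eqref{eq:SPC} cannot be replaced by a
better branching rule. We again allow $\alpha\ge0$. An
\emph{$\varepsilon$-certificate} is a finite cover of $D$ by subsets $D_j$ such
that $J(Su,u)\ge\val\eqref{eq:P}-\varepsilon$ on each $\conv(D_j)$. If a
branch-and-bound algorithm proves $\varepsilon$-optimality with dual bounds not
exceeding $\val\eqref{eq:SPC}$, then its leaves form such a certificate.
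Applying~\eqref{eq:variance} to the midpoint of $v,w\in D_j$ gives
\begin{equation}\label{eq:pair}
\|K(v-w)\|^2+\alpha\|v-w\|_1\le8\varepsilon+4\big(f(v)+f(w)-2f^\star\big).
\end{equation}

\begin{theorem}\label{thm:tikhonov}
Let $\alpha>0$, $D=D(\sigma)$, and $\yd=S\ud+z_\xi$ for a step function $\ud$ and
some $\xi\in\R^{\sigma+1}$. If~\eqref{eq:P} has an optimal solution with exactly
$\sigma$ jumps, then every $\varepsilon$-certificate consists of
$\Omega(\varepsilon^{-\sigma/2})$ sets as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Let $u^\star$ be this solution. We have
\[
p_{u^\star}(t)=\int_0^Tg(t,t')(u^\star-\ud)(t')\dd t'+q_\xi(t).
\]
By~\eqref{eq:kernel}, the integral is a linear combination of integrals of the
bounded function $g_0(|\cdot|)$ over intervals whose end points depend affinely
on $t$. So $p_{u^\star}$ is Lipschitz. Let $u^d$ arise by moving the jumps of
$u^\star$ by a small vector $d\in\R^\sigma$. By~\eqref{eq:taylor},
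$f(u^d)-f^\star$ is a linear function of $d$ plus $O(|d|^2)$, and the linear part
vanishes by optimality. Thus $f(u^d)-f^\star=O(\varepsilon)$ on the cube
$[-\sqrt\varepsilon,\sqrt\varepsilon\,]^\sigma$. By~\eqref{eq:pair}, the points
$d$ of this cube with $u^d\in D_j$ form a set of diameter $O(\varepsilon)$.
Comparing volumes proves the claim.
\end{proof}

The test instances of~\cite{partIII} also use $\alpha>0$ and desired states of
the form $S\ud$. If $\ud$ is binary with exactly $\sigma$ jumps, the hypothesis
of Theorem~\ref{thm:tikhonov} holds for all small $\xi$, since the optimal
controls tend to $\ud$ as $\xi\to0$ and the total variation is lower
semicontinuous. So this lower bound also occurs for regular desired states.

\begin{example}\label{ex:one}
Let $D=D(s)$ with $s=T$. Then $\sigma=1$, and $D$ consists of the controls
$u_t:=\chi_{[t,T)}$ with $0\le t\le T$. The function
$q(t):=-\int_t^Tg(t,t')\dd t'$ is continuously differentiable
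by~\eqref{eq:kernel}, and $q(T)=0$. For $\yd:=\zeta+z_q+z_\xi$, we obtain
\[
\tfrac{\mathrm d}{\mathrm dt}f(u_t)=-p_{u_t}(t)=-q_\xi(t).
\]
Let $\gamma>0$ be the minimum of $g$ on $[0,T/2]^2$. Then
$\|K(u_t-u_{t'})\|^2\ge\gamma|t-t'|^2$ for $t,t'\le T/2$.

For $\xi=0$, the objective is constant on $D$. By~\eqref{eq:variance}, a node
that confines the jump to an interval of length $\Delta\tau$ in $[0,T/2]$ has a
gap of at least $\frac18(\alpha\Delta\tau+\gamma\Delta\tau^2)$, which matches
Theorem~\ref{thm:gap}. By~\eqref{eq:pair}, every $\varepsilon$-certificate has
$\Omega(\varepsilon^{-1/2})$ sets, even if $\alpha=0$. Hence
Theorem~\ref{thm:nodes}(i) is sharp for $\sigma=1$, and (ii) does not extend to
all desired states.

Now let $\alpha=0$ and $q_\xi(t)=-b(T-t)(t-t^\star)$ with
$0<b<\gamma/(32T)$ and $0<t^\star<T/4$. These $\xi$ form an open set, and
$u_{t^\star}$ is optimal. For $j\ge0$, put $r_j:=2^{-j}T/4$ and
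$v_j:=u_{t^\star+r_j}$. Then $f(v_j)-f^\star\le\gamma r_j^2/64$. If $v_i$ and
$v_j$ with $i<j$ lie in the same set of a certificate, \eqref{eq:pair} gives
$\gamma r_i^2/4\le8\varepsilon+\gamma r_i^2/8$, that is,
$r_i^2\le64\varepsilon/\gamma$. So $\Omega(\log(1/\varepsilon))$ sets are needed.
Hence Theorem~\ref{thm:nodes}(ii) is sharp for $\sigma=1$, and
Theorem~\ref{thm:main} fails if \eqref{eq:SPL} is replaced
by~\eqref{eq:SPC}.\qed
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{sec:app}

Choose $r_0>0$ with $4r_0<\min_i(t_{i+1}-t_i)$. For $D(s)$, require in addition
that $2r_0$ is smaller than $s$ and than all nonzero numbers $|t_{i+1}-t_i-s|$.
Let $v\in D$ with $\|v-u^\star\|_1<r_0$. Every subinterval of length $r_0$
contains a point at which $v$ and $u^\star$ are continuous and agree. Pick such
points $t_i^-\in(t_i-r_0,t_i)$ for $1\le i\le k+1$ and $t_i^+\in(t_i,t_i+r_0)$
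for $0\le i\le k$. Then $v$ has an odd number of jumps in $(t_i^-,t_i^+)$ for
$1\le i\le k$, and an even number in $(t_i^+,t_{i+1}^-)$ for $0\le i\le k$.
For~(a), it suffices to show that these numbers are one and zero, respectively,
and that $v$ has at most one jump in each of $(0,t_0^+)$ and $(t_{k+1}^-,T)$.

\subsection{Restricted total variation}

For $D(\sigma)$, this holds because $v$ has at most $\sigma\le k+1$ jumps. We
take all blocks to be singletons, so (c) is void. Setting coordinates of $d$ to
zero does not increase the number of jumps of $u^d$, which proves~(b).

\subsection{Minimum dwell time}

For $D(s)$, an interval of length less than $2r_0$ contains at most one jump
of~$v$. If $v$ had jumps in $(t_i^+,t_{i+1}^-)$, it would differ from $u^\star$
between the first two of them, and hence on a set of measure at least $s>r_0$.
This proves~(a).

For $0\le i<k$, we put $i$ and $i+1$ into the same block if $t_i$ and $t_{i+1}$
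are switching points of $u^\star$ with $t_{i+1}-t_i=s$. By the choice of $r_0$,
the requirement $u^d\in D(s)$ amounts to the following conditions:
\begin{itemize}
\item[--] $d_0=0$ if $u^\star(0)=0$;
\item[--] $d_{i+1}\ge d_i$ if $i$ and $i+1$ lie in the same block;
\item[--] $T+d_{k+1}-t_k-d_k\ge s$ if $d_{k+1}<0$ and $t_k$ is a switching point
  of $u^\star$.
\end{itemize}
The second condition is~(c). Each condition holds at $d=0$ and involves the
coordinates of only one block, if $k+1$ is counted with the block of $k$. This
proves~(b).\qed

\end{document}
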